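\documentclass[12pt]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A short proof of posterior contraction for persistent level set clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Level set clustering takes the clusters of a density to be the path-connected components of one of its upper-level sets. Bariletto and Walker recently proved that, when a posterior over densities contracts in sup-norm, the clusters that survive a persistence filter recover the true ones, both in number and in Lebesgue measure. We give a simpler, self-contained proof. We fix one core inside each true cluster and keep, at each level, only the estimated components that contain a core. These components are disjoint, and their union lies between two true level sets. Applying this one fact at two levels yields the whole theorem. The argument uses only part of the original assumptions, removes the number of clusters from the error bound, and works for every small persistence threshold that is at least twice the sup-norm error. Two examples show that the resulting deterministic constants are sharp.
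\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{density-based clustering} (DBC), clusters are features of the data-generating density, the classical choice being the components of an upper-level set \citep{hartigan1975}. Any posterior distribution over densities therefore induces one over clusterings. \citet{bariletto2026} turn this observation into a scalable method by sampling densities from a \emph{martingale posterior distribution} \citep[MPD,][]{fong2023}. Their main result, Theorem~5 of their article, states that sup-norm contraction of the MPD carries over to the clusters at the same rate, once spurious components are discarded by a persistence filter. The purpose of this article is to prove that theorem more simply.

Spurious components are the source of the difficulty. An arbitrarily small perturbation of the density can create new components near the boundary of a level set, and one has to show that the filter removes these and nothing else. The original proof, which is the only one we know of, matches true clusters to estimated ones and then studies each unmatched cluster. It locates that cluster in space, bounds its height, and connects it to a matched cluster. Further arguments keep the matched clusters apart and bound their errors one by one.

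We work with the union of the matched components instead, and we define it at all nearby levels at once. If the density is known up to an error $\varepsilon$, its estimated level set at level $s$ lies between the true level sets at $s+\varepsilon$ and $s-\varepsilon$. This familiar sandwich remains valid after all unmatched components are deleted. At the lower of the two levels used by the filter, it says that every cluster is compared with a matched one. At the upper level, it says that the matched one is higher, and it also bounds the total error.

The ingredients of this argument have a long history. Detecting false clusters by looking at a slightly lower level is the pruning idea of \citet{kpotufe2011} and \citet{chaudhuri2014}, and letting the highest peak represent merged components is the rule behind ToMATo \citep{chazal2013}. Interleaved level sets underlie the stability of cluster trees \citep{eldridge2015} and the two-level homology estimator of \citet{bobrowski2017}, while bounding a symmetric difference by the measure of a band around the level is standard in plug-in estimation \citep{cuevas2006}. The closest precedent for our sandwich is \citet[Theorem~2.8]{steinwart2015}, who shows, in a different setting, that a component of an estimated level set either comes from a true component or vanishes when the level is raised by $2\varepsilon$. On the Bayesian side, \citet{buch2026} obtain consistent clusterings of the sample from sup-norm contraction, and \citet{li2026} treat a random level under an assumed stability condition. The cores, the ascending paths, and the reduction to a deterministic statement all come from \citet{bariletto2026}. Our contribution is to derive their entire theorem from a single pair of inclusions, with the sharper conclusions that this brings. None of the cited results is invoked in the proofs.

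Section~\ref{sec:methodology} recalls the procedure, and Section~\ref{sec:theory} states the results and compares the two proofs. Section~\ref{sec:illustrations} shows that the constants are sharp, and Section~\ref{sec:discussion} closes with some remarks. Complete proofs follow in the Supplementary Material.

\section{Methodology}\label{sec:methodology}

The procedure of \citet{bariletto2026} draws a density from a posterior and then clusters it. We describe what the theory needs from each step, keeping their notation where possible.

\subsection{Density uncertainty}

Let $X_1,\ldots,X_n$ be i.i.d.\ with density $f_*$ relative to Lebesgue measure $\lambda$ on $\mathcal X\subseteq\mathbb R^p$, and write $F_*^n$ for their joint law. Let $\Pi_n$ be a data-dependent distribution over densities on $\mathcal X$, and put $\|g\|_{\mathcal L^\infty}:=\sup_{x\in\mathcal X}|g(x)|$. A positive sequence $\tilde\varepsilon_n\to0$ is a \emph{sup-norm contraction rate} for $\Pi_n$ if
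\begin{equation}\label{eq:contraction}
\Pi_n\big(f:\|f-f_*\|_{\mathcal L^\infty}>\tilde\varepsilon_n\big)\to0
\quad\text{in }F_*^n\text{-probability}.
\end{equation}
Property~\eqref{eq:contraction} is a hypothesis of the original theorem, and it is all that we use about $\Pi_n$. Thus $\Pi_n$ may be any MPD, or an ordinary Bayesian posterior.

\subsection{Clustering uncertainty}

Throughout, paths are continuous and \emph{component} means path-connected component. For a density $f$ and a level $s$, let $\mathcal L_s(f):=\{x\in\mathcal X:f(x)\ge s\}$. We fix $c>0$ and call the components of $\mathcal L_c(f)$ the \emph{clusters} of $f$. The \emph{true clusters} are those of $f_*$. They are assumed to be finite in number and are denoted by $C_1,\ldots,C_k$, where $k=k_{f_*}$.\footnote{As in the original statement, clusters and the posterior events below are understood to be measurable, so that the quantities in the theorem are defined.}

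\begin{definition}\label{def:persistent}
The height of a cluster $C$ of $f$ is $M(C,f):=\sup_{x\in C}f(x)$. Given $\eta>0$, we call $C$ $\eta$-persistent when no cluster of strictly greater height lies in the same component of $\mathcal L_{c-\eta}(f)$.
\end{definition}

The filter returns the family $\mathcal C^\eta(f)$ of $\eta$-persistent clusters, whose cardinality is denoted by $k_f^\eta$. When this family has exactly $k$ members $D_1,\ldots,D_k$, its error relative to $\mathcal C(f_*):=\{C_1,\ldots,C_k\}$ is
\[
\mathcal D\big(\mathcal C^\eta(f),\mathcal C(f_*)\big):=\min_{\sigma}\sum_{j=1}^k\lambda\big(C_j\triangle D_{\sigma(j)}\big),
\]
where $\sigma$ ranges over the permutations of $\{1,\ldots,k\}$ and $\triangle$ is the symmetric difference.

\section{Theoretical guarantees}\label{sec:theory}

We work under Assumption~1 of \citet{bariletto2026}, which we restate with the same content and lettering.

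\begin{assumption}\label{ass}
There are positive constants $C_0,\varepsilon_0,\eta_0,\rho_0$ and $\delta_0\in(0,c)$ with the following properties.
\begin{enumerate}
\item[(a)] $\lambda(\{x\in\mathcal X:|f_*(x)-c|\le\varepsilon\})\le C_0\varepsilon$ whenever $0<\varepsilon<\varepsilon_0$.
\item[(b)] Along any path in $\mathcal X$ that joins two different true clusters, the infimum of $f_*$ is at most $c-\delta_0$.
\item[(c)] Each set $K_j^u:=C_j\cap\mathcal L_{c+u}(f_*)$, for $1\le j\le k$ and $0<u<\eta_0$, is non-empty and path-connected.
\item[(d)] The neighborhoods $N_j:=\{x\in\mathcal X:\operatorname{dist}(x,C_j)\le\rho_0\}$ are pairwise disjoint, and $f_*\le c-\eta_0$ outside their union. From each $x\in N_j$ with $f_*(x)>c-\eta_0$, some path in $N_j$ along which $f_*$ is non-decreasing leads to $K_j^{\eta_0/2}$.
\end{enumerate}
\end{assumption}

Condition (a) controls the volume near the level $c$, and condition (b) places a valley between any two true clusters. We call the sets $K_j:=K_j^{\eta_0/2}$ the \emph{cores}. From (c) and (d) we need only that each core is non-empty and path-connected, and that one can walk uphill to some core from any point where $f_*>c-\eta_0$. Setting
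\[
r:=\min\{\varepsilon_0,\delta_0,\eta_0\},
\]
we first state the result for a single density.

\begin{theorem}\label{thm:stability}
Let Assumption~\ref{ass} hold, let $0<\varepsilon<r/6$, and let $f$ be a density with $\|f-f_*\|_{\mathcal L^\infty}\le\varepsilon$. Then $f$ has distinct clusters $D_1,\ldots,D_k$ such that
\[
\mathcal C^\eta(f)=\{D_1,\ldots,D_k\}\quad\text{for every }\eta\in[2\varepsilon,r/2],
\]
and
\[
\sum_{j=1}^k\lambda(C_j\triangle D_j)\le C_0\varepsilon.
\]
\end{theorem}

Theorem~\ref{thm:stability} shows that the filter returns the same $k$ clusters over a whole interval of thresholds, and that their total error obeys the usual bound for the level set alone. The posterior statement is an immediate consequence.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\tilde\varepsilon_n$ be a sup-norm contraction rate for $\Pi_n$. If $(\eta_n)_{n\ge1}$ satisfies $2\tilde\varepsilon_n\le\eta_n\le r/2$ for all large $n$, then
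\begin{equation}\label{eq:number}
\Pi_n\big(f:k_f^{\eta_n}\ne k_{f_*}\big)\to0
\end{equation}
and
\begin{equation}\label{eq:error}
\Pi_n\Big(f:k_f^{\eta_n}=k_{f_*},\ \mathcal D\big(\mathcal C^{\eta_n}(f),\mathcal C(f_*)\big)>C_0\tilde\varepsilon_n\Big)\to0,
\end{equation}
both in $F_*^n$-probability.
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~5 of \citet{bariletto2026}, which is the case $\eta_n=4\tilde\varepsilon_n$ with the weaker bound $k_{f_*}C_0\tilde\varepsilon_n$ in \eqref{eq:error}.\footnote{If $k_{f_*}=0$, the discrepancy is an empty sum, and the event in \eqref{eq:error} is empty with either bound.} It also allows any constant threshold in $(0,r/2]$, so the filter can be tuned without knowledge of the contraction rate.

The proof rests on one observation. For $s\in[c-r/2,c]$, let $B_j(s)$ be the component of $\mathcal L_s(f)$ that contains the core $K_j$. These components are pairwise disjoint, and
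\begin{equation}\label{eq:sandwich}
\mathcal L_{s+\varepsilon}(f_*)\ \subseteq\ \bigcup_{j=1}^kB_j(s)\ \subseteq\ \mathcal L_{s-\varepsilon}(f_*).
\end{equation}
Theorem~\ref{thm:stability} follows by taking $s=c-\eta$ and $s=c$; see Appendix~\ref{app:stability}.

Several steps of the original proof disappear in this way. That proof confines each unmatched cluster to a single neighborhood $N_j$ through a partition into relatively open and closed sets, whereas we never need to locate a cluster in space. It uses two families of cores, $K_j^{\tilde\varepsilon_n}$ and $K_j^{\eta_0/2}$, and compares heights through a limit in condition (c) and a case analysis. Here one fixed family suffices, and the heights of all unmatched clusters are bounded by \eqref{eq:sandwich}. Its two separation arguments become one, and its pairwise analysis of symmetric differences is again replaced by \eqref{eq:sandwich}, which is why the factor $k_{f_*}$ is saved. Accordingly, some hypotheses go unused: the disjointness of the $N_j$, the requirement that ascending paths stay in $N_j$, and condition (c) for every $u\ne\eta_0/2$.

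\section{Illustrations}\label{sec:illustrations}

We now show that neither the lower threshold $2\varepsilon$ nor the bound $C_0\varepsilon$ in Theorem~\ref{thm:stability} can be reduced. The proofs do not depend on this section. Take $\mathcal X=\mathbb R^2$, $c=1/2$, and
\[
f_*(x):=\max\{1-\pi\|x\|^2/2,\,0\}.
\]
For $t\in(0,1)$, the set $\mathcal L_t(f_*)$ is a disc of area $2(1-t)$. Hence $f_*$ is a density with one cluster. It satisfies Assumption~\ref{ass} with $C_0=4$, $\varepsilon_0=\delta_0=\eta_0=1/4$, and $\rho_0=1$, the ascending paths being segments to the origin. Fix $0<\varepsilon<1/24$.

\begin{example}[The threshold]
Let $0<\eta<2\varepsilon$, and choose a positive integer $m$ so large that $a:=\varepsilon/(4m)$ satisfies $3a<2\varepsilon-\eta$. Put $f:=f_*+h\circ f_*$, where
\[
h(t):=\varepsilon\sin\big(2\pi m(t-c)/\varepsilon\big)\,1\{|t-c|\le\varepsilon\}.
\]
Since $\int h\circ f_*\,d\lambda=2\int h(t)\,dt=0$ and $c>2\varepsilon$, the function $f$ is a continuous density within $\varepsilon$ of $f_*$. Its radial profile has finitely many monotone pieces, so it has finitely many clusters. We have $f>c$ at the origin and on the circle $\{f_*=c-\varepsilon+a\}$. These are separated by the circle $\{f_*=c-\varepsilon+3a\}$, on which $f=c-2\varepsilon+3a<c-\eta$. Thus at least two components of $\mathcal L_{c-\eta}(f)$ contain clusters. A highest cluster in each is $\eta$-persistent, so $k_f^\eta\ge2>k_{f_*}$.
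\end{example}

\begin{example}[The error bound]
The annuli $A_-:=\{c-\varepsilon\le f_*<c\}$ and $A_+:=\{c\le f_*<c+\varepsilon\}$ both have area $2\varepsilon$. If $R$ is a ray from the origin, then
\[
f:=f_*+\varepsilon1_{A_-}-\varepsilon1_{A_+\setminus R}
\]
is a density within $\varepsilon$ of $f_*$. The set $\mathcal L_c(f)$ consists of the disc $\mathcal L_{c+\varepsilon}(f_*)$ and the annulus $A_-$, joined by the segment $A_+\cap R$. It is therefore a single cluster, persistent at every threshold. Its symmetric difference with the true cluster is $A_-\cup(A_+\setminus R)$, which has area $4\varepsilon=C_0\varepsilon$.
\end{example}

\section{Discussion}\label{sec:discussion}

We have shown that posterior contraction for persistent level set clusters reduces to the inclusions \eqref{eq:sandwich}, applied at the two levels that define the filter. The argument uses no distance on $\mathcal X$, no continuity of the densities, and no special property of Lebesgue measure. It therefore applies to DBC on any topological space with a reference measure, provided that (a) and (b) hold, the cores are non-empty and path-connected, and every point where $f_*>c-\eta_0$ has an ascending path to a core.

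Two limitations are shared with the original theorem. Sup-norm contraction is an input, and verifying it for neural density estimators is a separate problem. Moreover, the result concerns exact components, whereas implementations compute components of a neighborhood graph. An analogue of \eqref{eq:sandwich} for such graphs would be a natural route to guarantees for the computed clusters.

\clearpage
\appendix

\begin{center}
{\LARGE\textbf{Supplementary Material}}
\end{center}

\section{Proofs}\label{app:proofs}

The only topological facts used below are that distinct components of a set are disjoint, and that a non-empty path-connected subset lies in exactly one component.

\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

Since $\varepsilon<\eta_0/6$, on each core $K_j$ we have
\begin{equation}\label{eq:core}
f\ge c+\eta_0/2-\varepsilon>c+2\varepsilon.
\end{equation}
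Let $s\in[c-r/2,c]$. By \eqref{eq:core} and condition (c), $K_j$ lies in a unique component $B_j(s)$ of $\mathcal L_s(f)$.

We first prove \eqref{eq:sandwich}. On $B_j(s)$ we have $f_*\ge s-\varepsilon$, which is the right inclusion. As $s-\varepsilon>c-\delta_0$, condition (b) shows that no path in $B_j(s)$ joins two different cores. Hence $B_1(s),\ldots,B_k(s)$ are distinct, and therefore disjoint. For the left inclusion, let $f_*(x)\ge s+\varepsilon$. Since $s+\varepsilon>c-\eta_0$, condition (d) gives a path from $x$ to some core $K_j$ along which $f_*\ge s+\varepsilon$. Along this path $f\ge s$, so $x\in B_j(s)$.

Now fix $\eta\in[2\varepsilon,r/2]$ and set
\[
D_j:=B_j(c)\ \subseteq\ W_j:=B_j(c-\eta),\qquad D:=\bigcup_{j=1}^kD_j.
\]
The $D_j$ are distinct clusters of $f$ and do not depend on $\eta$. Because $\eta\ge2\varepsilon$, \eqref{eq:sandwich} at $s=c-\eta$ gives
\[
\mathcal L_c(f)\subseteq\mathcal L_{c-\eta+\varepsilon}(f_*)\subseteq\bigcup_{j=1}^kW_j,
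\]
so every cluster of $f$ lies in some $W_j$. By \eqref{eq:sandwich} at $s=c$, outside $D$ we have $f_*<c+\varepsilon$, and hence $f<c+2\varepsilon$. Any cluster in $W_j$ other than $D_j$ misses $D$, since the $W_i$ are disjoint. Its height is therefore at most $c+2\varepsilon$, while $M(D_j,f)>c+2\varepsilon$ by \eqref{eq:core}. Thus $D_j$ is the one and only $\eta$-persistent cluster in $W_j$, and $\mathcal C^\eta(f)=\{D_1,\ldots,D_k\}$.

Finally, $C_j\subseteq W_j$, because $C_j$ is path-connected, contains $K_j$, and $f\ge c-\varepsilon\ge c-\eta$ on it. Disjointness of the $W_j$ then gives $C_j\triangle D_j=W_j\cap(\mathcal L_c(f_*)\triangle D)$. By \eqref{eq:sandwich} at $s=c$, the set $D$ lies between $\mathcal L_{c+\varepsilon}(f_*)$ and $\mathcal L_{c-\varepsilon}(f_*)$, and so does $\mathcal L_c(f_*)$. Hence, by condition (a),
\[
\sum_{j=1}^k\lambda(C_j\triangle D_j)\le\lambda\big(\mathcal L_c(f_*)\triangle D\big)\le\lambda\big(\{|f_*-c|\le\varepsilon\}\big)\le C_0\varepsilon.
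\]
This completes the proof.

\subsection{Proof of Theorem~\ref{thm:main}}

For all large $n$ we have $\tilde\varepsilon_n<r/6$ and $\eta_n\in[2\tilde\varepsilon_n,r/2]$. By Theorem~\ref{thm:stability}, the events in \eqref{eq:number} and \eqref{eq:error} are then both contained in $\{f:\|f-f_*\|_{\mathcal L^\infty}>\tilde\varepsilon_n\}$. The $\Pi_n$-probability of this set tends to zero in $F_*^n$-probability by \eqref{eq:contraction}, which proves both claims.

\begin{thebibliography}{99}

\bibitem[Bariletto and Walker(2026)]{bariletto2026}
Bariletto, N. and Walker, S.~G. (2026), `Scalable posterior uncertainty for density-based clustering', arXiv:2603.03188.

\bibitem[Bobrowski et~al.(2017)]{bobrowski2017}
Bobrowski, O., Mukherjee, S. and Taylor, J.~E. (2017), `Topological consistency via kernel estimation', \emph{Bernoulli} \textbf{23}(1), 288--328.

\bibitem[Buch et~al.(2026)]{buch2026}
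Buch, D., Dewaskar, M. and Dunson, D.~B. (2026), `Bayesian level set clustering', \emph{Journal of Machine Learning Research} \textbf{27}(159), 1--68.

\bibitem[Chaudhuri et~al.(2014)]{chaudhuri2014}
Chaudhuri, K., Dasgupta, S., Kpotufe, S. and von Luxburg, U. (2014), `Consistent procedures for cluster tree estimation and pruning', arXiv:1406.1546.

\bibitem[Chazal et~al.(2013)]{chazal2013}
Chazal, F., Guibas, L.~J., Oudot, S.~Y. and Skraba, P. (2013), `Persistence-based clustering in Riemannian manifolds', \emph{Journal of the ACM} \textbf{60}(6), 1--38.

\bibitem[Cuevas et~al.(2006)]{cuevas2006}
Cuevas, A., Gonz\'alez-Manteiga, W. and Rodr\'iguez-Casal, A. (2006), `Plug-in estimation of general level sets', \emph{Australian \& New Zealand Journal of Statistics} \textbf{48}(1), 7--19.

\bibitem[Eldridge et~al.(2015)]{eldridge2015}
Eldridge, J., Belkin, M. and Wang, Y. (2015), `Beyond Hartigan consistency: Merge distortion metric for hierarchical clustering', arXiv:1506.06422.

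\bibitem[Fong et~al.(2023)]{fong2023}
Fong, E., Holmes, C. and Walker, S.~G. (2023), `Martingale posterior distributions', \emph{Journal of the Royal Statistical Society, Series B} \textbf{85}(5), 1357--1391.

\bibitem[Hartigan(1975)]{hartigan1975}
Hartigan, J.~A. (1975), \emph{Clustering Algorithms}, Wiley, New York.

\bibitem[Kpotufe and von Luxburg(2011)]{kpotufe2011}
Kpotufe, S. and von Luxburg, U. (2011), `Pruning nearest neighbor cluster trees', \emph{International Conference on Machine Learning}, arXiv:1105.0540.

\bibitem[Li and Wade(2026)]{li2026}
Li, Q. and Wade, S. (2026), `Model-free Bayesian clustering and multimodal posterior summarisation', arXiv:2610.13397.

\bibitem[Steinwart(2015)]{steinwart2015}
Steinwart, I. (2015), `Fully adaptive density-based clustering', \emph{The Annals of Statistics} \textbf{43}(5), 2132--2167.

\end{thebibliography}

\end{document}
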